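\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\UB}{\mathit{UB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Cascade}{\textsc{Cascade}}
\newcommand{\Zones}{\textsc{Zones}}

\begin{document}

\title{Tight Competitive Bounds for Dynamic Scheduling of Sparse Matrix Products under Arbitrarily Varying Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Demand-driven schedulers balance the load without knowing processor speeds. Beaumont and Marchal observed that, for a dense outer product or matrix product, they can do so with little extra communication. We determine how far such a guarantee extends when the tasks form an arbitrary known sparse pattern and the speeds vary arbitrarily, though independently of the random choices of the scheduler. The benchmark is the best static allocation that gives the $p$ processors the same loads. For the outer product, the optimal competitive ratio for the total communication volume is $\Theta(p^{1/2})$ for deterministic schedulers and $\Theta((p\log p)^{1/4})$ for randomized ones. For matrix multiplication, the ratios are $\Theta(p^{1/3})$ and $\Theta((p\log p)^{1/6})$. If the scheduler is given an upper bound on the static optimum and is compared with that bound, the randomized ratios fall to $\Theta(\log^{3/2}p)$ and $\Theta(\log^{4/3}p)$, while the deterministic ones are unchanged. These results concern communications only: our randomized strategies use a preprocessing step that we do not know how to perform in polynomial time.
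\end{abstract}

\section{Introduction}

When the speed of the processors cannot be predicted, it is common to let each of them ask for work whenever it becomes idle. The load is then balanced automatically. The price is paid in communications, because the scheduler must choose which data to send to a processor before knowing how much work that processor will do.

Beaumont and Marchal~\cite{BM} studied this price for the dense outer product and the dense matrix product. They designed randomized data-aware strategies and modeled them with differential equations. In their simulations, these strategies stay within a small factor of a static lower bound, and for the outer product this remains true when speeds fluctuate. Among their perspectives is the analysis of more general schedulers on platforms whose performance is unknown and changes over time. One may thus hope for a general statement: for independent tasks with heavy data reuse, a good dynamic scheduler is always almost as efficient as a static one that knows the speeds.

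We show that this statement is false, and we determine by how much. We keep the two kernels, the cost measure and the perfect load-balancing constraint of~\cite{BM}. We allow any sparsity pattern, known in advance, and any variation of the speeds that does not depend on the random choices of the scheduler. In particular, processors may join and leave. We compare the scheduler with the best static allocation that has the same loads. The best achievable ratios on $p$ processors are the following.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Scheduler & Sparse outer product & Sparse matrix product\\\hline
Deterministic, with or without a budget & $\Theta(p^{1/2})$ & $\Theta(p^{1/3})$\\
Randomized & $\Theta((p\log p)^{1/4})$ & $\Theta((p\log p)^{1/6})$\\
Randomized, with a budget & $\Theta(\log^{3/2}p)$ & $\Theta(\log^{4/3}p)$
\end{tabular}
\end{center}

A \emph{budget} is an upper bound on the static optimum, given to the scheduler in advance, and the ratio is then measured against it. Randomization thus halves the exponent of $p$. One number of static knowledge removes the polynomial loss altogether, but only for randomized schedulers. None of the bounds depends on the size of the matrices.

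The difficulty is that some tasks are much more expensive than others to spread over many processors. A static allocation gives them to the processors that do the most work. A dynamic scheduler does not know which of the current processors will last, nor whether better ones will come. This already happens when one dense outer product and one dense matrix product share the platform (Theorem~\ref{th.dense}). Our lower bounds say nothing about a single dense kernel or about speeds confined to a fixed positive range. Our upper bounds place no limit on the computation done by the scheduler.

Section~\ref{sec.outer} develops the method for the outer product, and Section~\ref{sec.matrix} applies it to matrix multiplication.

\section{Related work}

\subsection{Allocation strategies for matrix products}

For dense kernels and known speeds, the problem is to partition a square or a cube into zones of prescribed sizes. The $7/4$-approximation for the square~\cite{BBRR} quoted in~\cite{BM} was later improved to $2/\sqrt3$~\cite{NRRP}, and a $5/6^{2/3}$-approximation was obtained for the cube~\cite{cuboid}. Static, dynamic and hybrid strategies for the dense product are compared experimentally in~\cite{BEGL}.

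For sparse products, Ballard et al.~\cite{BDKS} express the best static allocation as a hypergraph partitioning problem. Our benchmark is a total-volume version of this problem with prescribed loads. Static allocations for general families of tasks that share files are studied in~\cite{MNE}. Pagh and Silvestri~\cite{PS} enumerate the triangles of any graph with optimal I/O complexity. Our Lemma~\ref{lem.splitmat} is a variant of the decomposition behind their result, and uses their idea of treating high-degree indices separately.

\subsection{Competitive analysis of dynamic schedulers}

Frigo and Strumpen~\cite{FS} bound the data movement caused by work stealing when the cost of a subcomputation is a concave function of its size. Our deterministic upper bounds combine this type of argument with the decompositions above, and should be seen as the baseline. We are not aware of better ratios, or of lower bounds, for arbitrary patterns and speeds.

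Awerbuch, Azar, Fiat and Leighton~\cite{AAFL} showed how to pick, at random, a workstation that will be available long enough to complete a job, provided that some workstation is available for a logarithmic factor longer. Lemma~\ref{lem.cascade} is a version of their idea, analyzed with exponential shifts as in~\cite{MPX}. Our problem adds the constraint that no request may be left unserved, and the cost depends on how the tasks share data. We also borrow chunks proportional to the remaining work from guided self-scheduling~\cite{GSS}, and the balancing of two possible futures at their geometric mean from online search~\cite{EFKT}.

\section{Dynamic strategies for the sparse outer product}
\label{sec.outer}

\subsection{Problem definition}

Two vectors $a$ and $b$ are divided into blocks, and task $(i,j)$ computes $a_ib_j^t$. An \emph{instance} is any set $T$ of $N\ge1$ such tasks. The \emph{cost} $f(S)$ of $S\subseteq T$ is the number of distinct blocks used by its tasks. The function $f$ is monotone and subadditive.

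There are $p\ge2$ processors $P_1,\dots,P_p$. A processor that is available and idle issues a request, and the master must immediately give it an unallocated task. All tasks represent the same amount of work, so the order of the requests depends only on the speeds. We therefore model the platform by an arbitrary sequence $\sigma\in\{1,\dots,p\}^N$. The scheduler knows $T$ and $p$, and discovers $\sigma$ one request at a time. The \emph{load} $w_k$ of $P_k$ is its number of requests.

Processors keep the blocks they receive. If $P_k$ is given the set $S_k$, the communication \emph{volume} is $V=\sum_k f(S_k)$. The static optimum is
\[
\OPT=\min\Big\{\sum_k f(S_k^*) : (S_k^*)_k \text{ is a partition of } T \text{ with } |S_k^*|=w_k\Big\}\ \ge\ f(T).
\]
A scheduler has \emph{ratio} $R$ if $\E[V]\le R\cdot\OPT$ for every $T$ and every fixed $\sigma$.

Throughout this section $\alpha=1/2$ and $\gamma=1-\alpha$. We keep these symbols, and we only use that a task needs two or three blocks, so that the proofs also apply in Section~\ref{sec.matrix} with $\alpha=2/3$. All hidden constants are absolute. The upper bounds rest on two properties of the kernel.

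\begin{lemma}\label{lem.prop}
There is a constant $\kappa\ge25$ such that every set $S$ of tasks satisfies:
\begin{itemize}
\item[(P1)] $|S|\le f(S)^{1/\alpha}$;
\item[(P2)] if $f(S)\le c$, $t\ge1$ and $ct^{-\alpha}\ge5$, then $S$ can be partitioned into at most $\kappa t$ sets of cost at most $ct^{-\alpha}$.
\end{itemize}
\end{lemma}

\begin{proof}
(P1) is clear. For (P2), let $M=c/\sqrt t$. Divide the blocks of $a$ used by $S$ into groups of at most $\lfloor M/2\rfloor\ge M/4$ blocks, and do the same for $b$. Each vector needs at most $5\sqrt t$ groups, and each pair of groups defines one set.
\end{proof}

An \emph{$(m,c)$-set} is a disjoint union of at most $m$ sets, each of cost at most $c$. A subset of an $(m,c)$-set is an $(m,c)$-set. When $c$ is too small for (P2), any allocation will be good enough. Indeed, allocating an $(m,c)$-set $X$ in any way has volume at most $3|X|$, and (P1) gives
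\begin{equation}\label{eq.small}
3|X|\le 3mc^{1/\alpha}\le 30\,mc\,t^{\gamma}\qquad\text{whenever } c\le10t^{\alpha}.
\end{equation}

\subsection{Design of the strategies}

A set of tasks is \emph{exhausted} when all its tasks have been allocated. Let $\lambda=\lceil\log_2p\rceil$.

\paragraph{The \Split\ strategy.}
This deterministic strategy allocates an $(m,c)$-set with $m\le p$. Let $c_\ell=2^{-\ell}c\,(p/m)^{-\alpha}$. If $c_0<5$, tasks are allocated arbitrarily. Otherwise, (P2) with $t=p/m$ gives at most $\kappa p$ parts of cost at most $c_0$, and round $0$ starts.

At the start of a round, all parts are free. A processor is served from the part it holds. If it holds no unexhausted part, it takes a free unexhausted one. If there is none, the current round $\ell$ ends, with at most $p$ unexhausted parts. If $c_\ell\ge10$, each of them is divided into at most $4\kappa$ parts of cost at most $c_{\ell+1}$, by (P2) with $t=2^{1/\alpha}$, and the request is served in round $\ell+1$. If $c_\ell<10$, the remaining tasks are allocated arbitrarily.

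\paragraph{The \Cascade\ procedure.}
This randomized procedure works on an ordered list of disjoint nonempty sets, called \emph{pieces}, and may leave requests unserved. For each piece $Q$ and each processor $P_k$, it draws independently $g_{Q,k}\in\{0,\dots,\lambda\}$ with
\[
\Pr(g_{Q,k}\le j)=2^{j-\lambda}\qquad(0\le j\le\lambda).
\]
A request is offered to the pieces in order until one serves it, and exhausted pieces let it pass. An unexhausted piece $Q$ \emph{refuses} the first $g_{Q,k}(|Q|-1)$ requests of $P_k$ that reach it and serves the following ones. Here $|Q|$ is the initial size of the piece. Hence
\begin{equation}\label{eq.refuse}
\text{$Q$ refuses at most $\lambda(|Q|-1)$ requests of each processor.}
\end{equation}

\paragraph{The \Zones\ strategy.}
Our main strategy has an integer parameter $1\le q\le p$. For $i\ge0$, let $Z_i\subseteq T$ be a $(q,2^i)$-set with as many tasks as possible. Note that $Z_0=\emptyset$. Let $I$ be the first index with $Z_I=T$. The \emph{zones}
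\[
X_i=Z_i\setminus(Z_0\cup\dots\cup Z_{i-1}),\qquad 1\le i\le I,
\]
partition $T$, and $X_i$ is a $(q,2^i)$-set. Each zone is cut into a list of pieces by Lemma~\ref{lem.pieces} below. A request is offered to the unexhausted zones in the order $X_I,\dots,X_1$ until it is served. Each zone starts in Phase~1.
\begin{itemize}
\item In Phase~1, the zone runs \Cascade\ on its pieces.
\item If this leaves a request unserved while all zones of smaller index are exhausted, the zone enters Phase~2. It then serves this request, and all later ones that reach it, by running \Split\ on its remaining tasks.
\end{itemize}
Every request is served, since the last unexhausted zone never lets one pass.

\subsection{Theoretical analysis of the strategies}

\begin{lemma}\label{lem.split}
On any request sequence, \Split\ allocates an $(m,c)$-set, $m\le p$, with volume $O(mc\,(p/m)^\gamma)$. In particular, any set $S$ can be distributed among $n$ processors, with any prescribed loads, with volume $O(n^\gamma f(S))$.
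\end{lemma}

\begin{proof}
If $c_0<5$, apply~\eqref{eq.small} with $t=p/m$. Otherwise, round $\ell$ has at most $4\kappa p$ parts of cost at most $c_\ell$, and each serves at most one processor. The rounds thus contribute at most $8\kappa pc_0$. By (P1), at most $100p$ tasks are allocated arbitrarily at the end, which adds at most $300p\le60pc_0$. Finally, $pc_0=mc\,(p/m)^\gamma$. The second claim is the case $m=1$ on $n$ processors.
\end{proof}

\begin{lemma}\label{lem.cascade}
On any fixed request sequence, the expected volume of \Cascade\ is at most $3\sum_Qf(Q)$.
\end{lemma}

\begin{proof}
We show that a piece $Q$ serves at most $3$ processors in expectation. This is clear if $s=|Q|=1$, so let $s\ge2$. Condition on the draws of the earlier pieces, which fixes the sequence of requests that reach $Q$. Write $g_k=g_{Q,k}$. Let $e_k$ be the position in this sequence of request number $(g_k+1)(s-1)+1$ of $P_k$, with $e_k=\infty$ if there is none. By position $e_k$, processor $P_k$ has made $s$ requests that cannot be refused, so $Q$ is exhausted. Say that $P_k$ \emph{wins} if $e_k<\min_{l\ne k}e_l$. At most one processor wins.

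Fix $k$ and all $g_l$ with $l\ne k$. Let $n$ be the number of requests of $P_k$ before position $\min_{l\ne k}e_l$, and let $j=\lfloor(n-1)/(s-1)\rfloor$. Then $Q$ serves $P_k$ only if $g_k\le j$, and $P_k$ wins if and only if $g_k\le j-1$. For every integer $j$,
\[
\Pr(g_k\le j)\le2\Pr(g_k\le j-1)+2^{-\lambda}.
\]
Therefore $\Pr(Q\text{ serves }P_k)\le2\Pr(P_k\text{ wins})+1/p$. Summing over $k$ gives the claim.
\end{proof}

The next lemma cuts a zone so that the requests of any $q$ processors that a piece refuses can be absorbed by the later pieces.

\begin{lemma}\label{lem.pieces}
Every $(q,c)$-set $X$ can be partitioned into a list of pieces of total cost $O(qc\lambda^\gamma)$ such that, for each piece $Q$, the later pieces contain at least $q\lambda(|Q|-1)$ tasks.
\end{lemma}

\begin{proof}
Let $U_0=X$ and $c_j=2^{-j}c$. Suppose that $U_j$ is a $(q,c_j)$-set and that $c_j\ge10\lambda^\alpha$. By (P2), it can be partitioned into at most $4\kappa q$ sets of cost at most $c_{j+1}$. Let $U_{j+1}$ be the union of the $q$ largest, so that $|U_{j+1}|\ge|U_j|/(4\kappa)$.

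By (P2) with $t=\lambda$, the layer $U_j\setminus U_{j+1}$ can be partitioned into at most $\kappa q\lambda$ sets of cost at most $c_j\lambda^{-\alpha}$. Cut these sets into as few pieces as possible of size at most $s_j=\lfloor|U_{j+1}|/(q\lambda)\rfloor+1$. This gives at most $\kappa q\lambda+|U_j|/s_j\le5\kappa q\lambda$ pieces, of total cost at most $5\kappa qc_j\lambda^\gamma$.

At the first index $J$ with $c_J<10\lambda^\alpha$, cut $U_J$ into single tasks. By~\eqref{eq.small}, their total cost is at most $30qc_J\lambda^\gamma$. List the layers by increasing $j$, and $U_J$ last. The costs form a geometric series. A piece of layer $j$ is followed by all of $U_{j+1}$, which has at least $q\lambda(s_j-1)$ tasks.
\end{proof}

\begin{lemma}\label{lem.zones}
The expected volume of \Zones\ is $O\big((q\lambda)^\gamma f(T)+(p/q)^\gamma\,\OPT\big)$.
\end{lemma}

\begin{proof}
If $f(T)<5q^\alpha$, the claim follows from~\eqref{eq.small}. Otherwise $T$ is a $(q,f(T)(\kappa/q)^\alpha)$-set: this is trivial if $q<\kappa$, and follows from (P2) with $t=q/\kappa$ if $q\ge\kappa$. Hence $q2^I=O(q^\gamma f(T))$.

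\emph{Phase 1.} Consider a single \Cascade\ run on $\sigma$, with the pieces of $X_I,\dots,X_1$ in this order and with the same draws, in which unserved requests are dropped. While $X_i$ is unexhausted, no zone of larger index can enter Phase~2. Every allocation that \Zones\ makes in Phase~1 is therefore also made in this run. By Lemmas~\ref{lem.cascade} and~\ref{lem.pieces}, the expected volume of these allocations is
\[
O\Big(\sum_{i\le I}q2^i\lambda^\gamma\Big)=O\big((q\lambda)^\gamma f(T)\big).
\]

\emph{Phase 2.} Fix an optimal static allocation $(S_k^*)$. Call $P_k$ \emph{heavy} if $f(S_k^*)>\OPT/q$, and \emph{light} otherwise. There are fewer than $q$ heavy processors. Gather the nonempty sets of the light processors into groups, closing a group as soon as the sum of its costs reaches $\OPT/q$. This gives at most $q$ groups, each of cost at most $2\OPT/q$. Let $i^*$ be the least $i\ge0$ with $2^i\ge2\OPT/q$. By the maximality of $Z_{i^*}$,
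\begin{equation}\label{eq.light}
\sum_{P_k\text{ light}}w_k\le|Z_{i^*}|.
\end{equation}

We claim that no zone $X_i$ with $i>i^*$ enters Phase~2. Suppose that some request makes it do so. Let $Q$ be the last unexhausted piece of $X_i$ at that time, and let $y$ be the total size of the later pieces of $X_i$. These pieces are exhausted, and so are $X_1,\dots,X_{i-1}$, whose union contains $Z_{i^*}$. All their tasks went to requests that $Q$ refused, and $Q$ also refused the current request. So $Q$ has refused at least $|Z_{i^*}|+y+1$ requests.

On the other hand, $Q$ refuses at most $|Z_{i^*}|$ requests of light processors, by~\eqref{eq.light}. It refuses at most $q\lambda(|Q|-1)\le y$ requests of heavy processors, by~\eqref{eq.refuse} and Lemma~\ref{lem.pieces}. This contradiction proves the claim.

Since $\sum_{1\le i\le i^*}q2^i\le8\OPT$, Lemma~\ref{lem.split} bounds the volume of Phase~2 by $O((p/q)^\gamma\OPT)$.
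\end{proof}

\subsection{Assessing the tightness of the analysis}
\label{sec.lower}

In the lower bounds, $p$ is assumed to be large enough. We use instances made of \emph{hard} tasks, which are expensive to spread, and \emph{easy} tasks, which are not.

\begin{lemma}\label{lem.inst}
There are integers $F,H\ge p^3$ such that, for every $x\in[1,pH]$, some instance consists of a set $T_h$ of $H$ hard tasks and a set $T_e$ of $N_e\in[x,8x]$ easy tasks with the following properties.
\begin{itemize}
\item[(a)] $f(T_h)\le3F$, and $T_e$ can be distributed among $p$ processors, with any prescribed loads, with volume $O(F)$.
\item[(b)] If $H/p\le s\le H$, every $S\subseteq T_h$ with $|S|\le s$ satisfies $f(S)\ge\frac{F}{2H}\,(H/s)^\gamma\,|S|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r\in[p^3,2p^3]$ be prime, $F=r^2$ and $H=r^3$. Index $r^2$ blocks of $a$ by the non-vertical lines of the plane $\mathbb F_r^2$, and $r^2$ blocks of $b$ by its points. The hard tasks are the $r^3$ incident pairs. The easy tasks form a dense outer product of side $\lceil\sqrt x\rceil$ on new blocks. Then $\sqrt p\,f(T_e)\le4pr^{3/2}\le4F$, and (a) follows from Lemma~\ref{lem.split}.

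For (b), we recall the proof of a standard incidence bound (see~\cite{Vinh}). Let $\mathcal P$ be a set of points. A random non-vertical line contains a given point with probability $1/r$, and two given points with probability at most $1/r^2$. Its number of points in $\mathcal P$ thus has mean $|\mathcal P|/r$ and variance at most $|\mathcal P|/r$. By the Cauchy--Schwarz inequality, the number of incidences between $\mathcal P$ and a set $\mathcal L$ of such lines is at most
\begin{equation}\label{eq.mix}
\frac{|\mathcal L||\mathcal P|}{r}+\sqrt{r|\mathcal L||\mathcal P|}\ \le\ r^3\Big(\theta^2+\frac{\theta}{\sqrt r}\Big)\qquad\text{if }|\mathcal L|,|\mathcal P|\le\theta r^2 .
\end{equation}
For nonempty $S\subseteq T_h$, let $z=|S|/H$ and $\theta=f(S)/F$. We obtain
\begin{equation}\label{eq.spread}
z\le\theta^{1/\alpha}+\theta/\sqrt r .
\end{equation}
Hence $\theta\ge(z/2)^\alpha\ge(z/2)z^{-\gamma}$ or $\theta\ge(z/2)\sqrt r$. Both $z^{-\gamma}$ and $\sqrt r$ are at least $(H/s)^\gamma$, which proves~(b).
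\end{proof}

On these instances,
\begin{equation}\label{eq.opt}
\OPT=O(n^\gamma F)\quad\text{whenever some $n$ processors have total load at least $H$.}
\end{equation}
To see this, distribute $T_h$ among these processors by Lemma~\ref{lem.split}, and complete all the loads with easy tasks by~(a).

\begin{lemma}\label{lem.det}
There is an instance on which $\OPT=O(F)$ for every sequence, and on which every deterministic scheduler has volume $\Omega(p^\gamma F)$ for some sequence.
\end{lemma}

\begin{proof}
Take $x=pH$. Some processor always has load at least $H$, so~\eqref{eq.opt} applies with $n=1$. For $k=1,\dots,\lfloor p/2\rfloor$ in turn, let $P_k$ issue requests until it has received $s=\lceil H/p\rceil$ hard tasks. This is possible because $\lfloor p/2\rfloor s\le H$. Then let $P_p$ issue all the remaining requests. By~(b), each of the first $\lfloor p/2\rfloor$ processors receives $\Omega(Fp^{\gamma-1})$ blocks.
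\end{proof}

Against randomized schedulers, we use processors whose departure cannot be anticipated. A \emph{relay} is a list of processors $P_k$ with integer parameters $\tau_k\in[H/p,H]$. Each has an independent \emph{lifetime}, geometrically distributed on $\{1,2,\dots\}$ with mean $\tau_k$. One after the other, the processors issue as many requests as their lifetime and leave. The relay is cut off if it reaches $N_e$ requests, so at least $H$ requests always remain after it. A lifetime of mean $\tau$ has variance at most $\tau^2$, and
\begin{equation}\label{eq.tail}
\Pr(\text{lifetime}\ge z)\ge(1-1/\tau)^z\ge e^{-2z/\tau}\ge p^{-1/4}\qquad\text{if }0<z\le\tfrac18\tau\ln p .
\end{equation}

\begin{lemma}\label{lem.relay}
For any scheduler, the number $y_k$ of hard tasks given to a processor $P_k$ of a relay satisfies
\[
\E[f(S_k)]\ge\frac{F}{4H}\,(H/\tau_k)^\gamma\,\E[y_k].
\]
\end{lemma}

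\begin{proof}
After each of its tasks, $P_k$ leaves with probability $1/\tau_k$, independently of the past and of the draws of the scheduler. For $j\ge1$, it follows that
\[
\Pr(y_k\ge j+\tau_k)\le(1-1/\tau_k)^{\tau_k}\Pr(y_k\ge j)\le\tfrac12\Pr(y_k\ge j).
\]
Thus $\E[y_k]\le2\sum_{j=1}^{\tau_k}\Pr(y_k\ge j)=2\,\E[\min(y_k,\tau_k)]$. Now apply~(b), with $s=\tau_k$, to $\min(y_k,\tau_k)$ of the hard tasks of $P_k$.
\end{proof}

A dynamic scheduler therefore pays as if every processor had the mean lifetime. A static one can select processors that live $\Omega(\log p)$ times longer.

\begin{lemma}\label{lem.rand}
Every randomized scheduler has ratio $\Omega((p\log p)^{\gamma/2})$.
\end{lemma}

\begin{proof}
Let $R$ be the ratio, and set
\[
m=\lfloor p/2\rfloor,\qquad q=\big\lceil\sqrt{p/\ln p}\,\big\rceil,\qquad\tau=\lceil8H/(q\ln p)\rceil .
\]
Both $H/\tau$ and $p/q$ are $\Theta(\sqrt{p\log p})$. Take $x=m\tau/16$, so that $m\tau/16\le N_e\le m\tau/2$. The sequence starts with a relay of $m$ processors of parameter $\tau$. Let $Y$ be the number of hard tasks allocated during the relay. It does not depend on how the sequence continues.

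\emph{Case 1: $\E[Y]\ge H/4$.} A single new processor issues all the remaining requests. Then $\OPT=O(F)$ by~\eqref{eq.opt}, while Lemma~\ref{lem.relay} gives $\E[V]\ge F(H/\tau)^\gamma/16$. Hence $R=\Omega((H/\tau)^\gamma)$.

\emph{Case 2: $\E[Y]<H/4$.} The remaining requests come from $m$ new processors, in round-robin order. Let $G$ be the event that
\begin{itemize}
\item the $m$ lifetimes sum to at least $m\tau/2$,
\item the first $\lfloor m/32\rfloor$ lifetimes sum to at most $m\tau/16$, and
\item at least $q$ of these first $\lfloor m/32\rfloor$ lifetimes are at least $H/q$.
\end{itemize}
By~\eqref{eq.tail}, the count in the last condition is binomial with mean $\Omega(p^{3/4})$. Chebyshev's inequality, applied to each condition, gives $\Pr(G)=1-o(1)$.

On $G$, some $q$ processors have total load at least $H$, so $\OPT=O(q^\gamma F)$. As $G$ depends only on the lifetimes, $\E[V\mathbf 1_G]=O(Rq^\gamma F)$.

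Also on $G$, exactly $H$ requests follow the relay, so each new processor has load at most $\lceil H/m\rceil$. By Markov's inequality, with probability at least $1/2-o(1)$, both $G$ and $Y\le H/2$ hold. The new processors then receive at least $H/2$ hard tasks, and (b) gives $V=\Omega(p^\gamma F)$. Hence $R=\Omega((p/q)^\gamma)$.
\end{proof}

\begin{theorem}\label{th.outer}
For sparse outer products and arbitrary fixed request sequences on $p$ processors, the optimal ratio is $\Theta(p^{1/2})$ for deterministic schedulers and $\Theta((p\log p)^{1/4})$ for randomized schedulers.
\end{theorem}

\begin{proof}
Recall that $f(T)\le\OPT$. By Lemma~\ref{lem.split}, \Split\ has ratio $O(p^\gamma)$. By Lemma~\ref{lem.zones}, \Zones\ with $q=\lceil\sqrt{p/\lambda}\,\rceil$ has ratio $O((p\lambda)^{\gamma/2})$. Lemmas~\ref{lem.det} and~\ref{lem.rand} give the lower bounds.
\end{proof}

\subsection{Impact of static knowledge}

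In the proof of Lemma~\ref{lem.rand}, the scheduler cannot tell whether $\OPT$ will be of order $F$ or $q^\gamma F$. We now show that uncertainty about the value of $\OPT$ is the only source of polynomial loss for randomized schedulers. A scheduler \emph{with a budget} receives a number $\UB$ together with $T$. It has ratio $R$ if $\E[V]\le R\cdot\UB$ for every $T$, every $\UB$ and every fixed $\sigma$ with $\OPT\le\UB$.

\begin{lemma}\label{lem.budup}
Some randomized scheduler with a budget has ratio $O(\lambda^{1+\gamma})$.
\end{lemma}

\begin{proof}
Assume that $\OPT\le\UB$. We first set aside a reserve $W_0$. If $f(T)\ge5p^\alpha$, let $W_0$ be the largest set given by (P2) for $T$ and $t=p$. Then $|W_0|\ge N/(\kappa p)$, and \Split\ allocates $W_0$ with volume $O(p^{\gamma-\alpha}f(T))=O(\UB)$, because $\gamma\le\alpha$. If $f(T)<5p^\alpha$, then $N\le25p$ by (P1), and we let $W_0=\emptyset$.

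Let $s_0=\lfloor|W_0|/p\rfloor$ and $s_j=2s_{j-1}+1$. In both cases $s_0+1\ge N/(\kappa p^2)$, so the first index $L$ with $s_L\ge N$ is $O(\lambda)$. For $1\le j\le L$, choose a family of disjoint sets, each of size at most $s_j$ and with total cost at most $\UB$, whose union $W_j$ is as large as possible. Then $W_L=T$, and
\begin{equation}\label{eq.hall}
|W_j|\ge\sum_k\min(w_k,s_j)\qquad(0\le j\le L).
\end{equation}
For $j=0$ this holds by the choice of $s_0$. For $j\ge1$, truncate the sets of an optimal static allocation to size $s_j$.

For each set $S$ of family $j\ge1$, remove the tasks of $W_0\cup\dots\cup W_{j-1}$ and cut what remains into pieces \emph{of level $j$} as follows. If $f(S)<5\lambda^\alpha$, use single tasks. Otherwise, apply (P2) with $t=\lambda$, and cut the resulting sets into pieces of size at most $\lfloor s_{j-1}/\lambda\rfloor+1$. This size is at least $s_j/(2\lambda)$, so $(\kappa+2)\lambda$ pieces suffice. In both cases the pieces have total cost $O(\lambda^\gamma f(S))$, using~\eqref{eq.small} in the first case.

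Run \Cascade\ on all the pieces, by decreasing level. Serve the requests that it leaves by running \Split\ on $W_0$. By Lemma~\ref{lem.cascade}, the expected volume is $O(L\lambda^\gamma\UB)$.

It remains to check that every request is served. Consider a first request that is not. Then $W_0$ is exhausted, but some piece is not. Let $Q$ be the last unexhausted piece and $j$ its level. It has refused this request and all the requests that received the tasks of $W_{j-1}$, hence more than $|W_{j-1}|$ requests. By~\eqref{eq.refuse}, it refuses at most $\min(w_k,s_{j-1})$ requests of $P_k$. This contradicts~\eqref{eq.hall}.
\end{proof}

\begin{lemma}\label{lem.budlow}
Every randomized scheduler with a budget has ratio $\Omega(\lambda^{1+\gamma})$.
\end{lemma}

\begin{proof}
We may assume that the ratio $R$ is at most $p^{\gamma/4}$. Let $n=\lfloor\sqrt p\rfloor$ and $L=\lfloor\frac18\log_2p\rfloor$. For $1\le j\le L$, let
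\[
t_j=2^{L-j}\le p^{1/8},\qquad\tau_j=\Big\lceil\frac{8H}{t_j\ln p}\Big\rceil,\qquad h_j=\Big\lceil\frac{Ht_j^{-\gamma}}{\kappa+1}\Big\rceil .
\]
Take the instance of Lemma~\ref{lem.inst} with $x=nH$, so that $N\le9nH$. Let $\UB=C_0F$ for a large enough constant $C_0$. Consider a relay made of stages $1,\dots,L$, where stage $j$ has $n$ processors of parameter $\tau_j$. Let $Y_j$ be the number of hard tasks allocated in stage $j$.

Let $G$ be the event that all the lifetimes sum to at most $nH$, and that each stage $j$ has at least $t_j$ lifetimes of at least $H/t_j$. The sum has expectation $O(nH/\ln p)$. By~\eqref{eq.tail}, the number of such lifetimes in a stage is binomial with mean $\Omega(p^{1/4})$. The inequalities of Markov and Chebyshev give $\Pr(G)=1-o(1)$.

Define the random sequence $\sigma_j$ as follows. The relay stops after stage $j$, and one new processor issues $H-h_j$ requests. Then $\lfloor p/2\rfloor$ other new processors issue the rest in round-robin order, at most $20H/\sqrt p$ each.

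On $G$, the sequence $\sigma_j$ respects the budget. Indeed, by (P2) and further cutting, $T_h$ can be partitioned into at most $(\kappa+1)t_j$ sets of size at most $\lceil H/t_j\rceil$ and cost at most $3Ft_j^{-\alpha}$. The $\lceil t_j^\alpha\rceil\le t_j$ largest ones contain at least $h_j$ tasks and have total cost at most $6F$. Give them to distinct long-lived processors of stage $j$. Give the other hard tasks to the first new processor, and complete the loads by~(a). The volume is $O(F)$.

If $Y_1+\dots+Y_j\le h_j/2$, then on $\sigma_j$ the last $\lfloor p/2\rfloor$ processors receive at least $h_j/2$ hard tasks. By~(b), the volume is then $\Omega(Fp^{\gamma/2}t_j^{-\gamma})=\Omega(Fp^{3\gamma/8})$. Since $\E[V\mathbf 1_G]\le RC_0F$, this happens together with $G$ with probability $O(p^{-\gamma/8})$. Therefore
\[
\E[Y_1+\dots+Y_j]\ge h_j/4\qquad\text{for every }j .
\]

Finally, run the whole relay and let a single new processor issue all the remaining requests. The budget is respected, by~\eqref{eq.opt}. The bounds above still hold, because $Y_1,\dots,Y_j$ do not depend on what follows stage $j$. Since $t_i^\gamma\ge(1-2^{-\gamma})\sum_{j\ge i}t_j^\gamma$, we get
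\[
\sum_it_i^\gamma\,\E[Y_i]\ge(1-2^{-\gamma})\sum_jt_j^\gamma\,\E[Y_1+\dots+Y_j]=\Omega(LH).
\]
As $H/\tau_i=\Theta(t_i\lambda)$, Lemma~\ref{lem.relay} gives $\E[V]=\Omega(L\lambda^\gamma F)$.
\end{proof}

\begin{theorem}\label{th.budget}
For sparse outer products and schedulers with a budget, the optimal ratio is $\Theta(\log^{3/2}p)$ with randomization and $\Theta(p^{1/2})$ without.
\end{theorem}

\begin{proof}
The first claim is given by Lemmas~\ref{lem.budup} and~\ref{lem.budlow}. The second follows from Lemmas~\ref{lem.split} and~\ref{lem.det}, since in the latter a budget $O(F)$ is valid for every sequence.
\end{proof}

\section{Matrix multiplication}
\label{sec.matrix}

\subsection{Notations}

Task $(i,j,k)$ now adds $A_{i,k}B_{k,j}$ to $C_{i,j}$. As in~\cite{BM}, a processor pays once for each block of $A$, $B$ or $C$ that it uses, and $f(S)$ counts these blocks. An instance is the product of two block-sparse matrices: it consists of all the triples for which $A_{i,k}$ and $B_{k,j}$ are nonzero. The upper bounds hold for any set of triples, and so cover masked products too.

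We now set $\alpha=2/3$ and $\gamma=1/3$. Only Lemmas~\ref{lem.prop} and~\ref{lem.inst} used the structure of the outer product, so we prove their counterparts.

\subsection{Theoretical analysis}

\begin{lemma}\label{lem.splitmat}
Every set $S$ of triples satisfies (P1) and (P2) with $\alpha=2/3$ and $\kappa=1250$.
\end{lemma}

\begin{proof}
The Loomis--Whitney inequality~\cite{LW} states that $|S|^2$ is at most the product of the sizes of the three two-dimensional projections of $S$. This gives (P1).

For (P2), let $M=ct^{-2/3}\ge5$, $u=\lfloor M/5\rfloor\ge M/10$ and $n=\lceil\sqrt{c/u}\,\rceil\le5t^{1/3}$, so that $c\le n^2u$. We use the same greedy grouping as in Lemma~\ref{lem.zones}: for an integer $m$, positive weights that are at most $z$ and sum to at most $mz$ can be gathered into at most $m$ groups of weight at most $2z$.

Give each index $i$ a weight equal to the number of blocks that $S$ uses in row $i$ of $A$ and $C$. At most $n$ indices have weight above $nu$. Tasks with the same $i$ use distinct blocks of $B$, so these indices account for at most $nc\le n^3u$ tasks, which we set aside. Gather the other indices into at most $n$ groups of weight at most $2nu$.

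Fix a group, and let $S'$ be the set of tasks whose index $i$ belongs to it. Give each $k$ a weight equal to the number of blocks that $S'$ uses in column $k$ of $A$. Give each $j$ a weight equal to the number it uses in column $j$ of $C$. These weights sum to at most $2nu$, so at most $2n$ of them exceed $u$. Tasks with the same $k$ use distinct blocks of $C$, and tasks with the same $j$ use distinct blocks of $A$. The indices of weight above $u$ thus account for at most $4n^2u$ tasks of $S'$, which we also set aside.

Gather the other indices $k$ into at most $2n$ groups of weight at most $2u$, and do the same for the indices $j$. This defines at most $4n^2$ disjoint rectangles in $B$. In each rectangle, cut the blocks used by $S'$ into chunks of at most $u$ blocks. In total, $4n^2+c/u\le5n^2$ chunks suffice. The tasks of $S'$ whose block of $B$ lies in a given chunk form a set of cost at most $2u+2u+u\le M$.

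Over all the groups of indices $i$, we obtain at most $5n^3$ sets. At most $5n^3u$ tasks were set aside. They fit into $5n^3$ sets of at most $u$ tasks, each of cost at most $3u\le M$. The total number of sets is at most $10n^3\le1250t$.
\end{proof}

\begin{lemma}\label{lem.instmat}
Lemma~\ref{lem.inst} holds for sparse matrix products, with $\gamma=1/3$.
\end{lemma}

\begin{proof}
Let $r\in[p^3,2p^3]$ be prime, $F=r^3$ and $H=r^4$. Take $A=\mathrm{diag}(A_h,A_e)$ and $B=\mathrm{diag}(B_h,B_e)$. The $r^2\times r^2$ matrix $A_h$ has the line--point incidence pattern of Lemma~\ref{lem.inst}, and $B_h$ is a dense $r^2\times r$ matrix. Their product gives the $r^4$ hard tasks, and uses $r^3$ blocks of each of $A$, $B$ and $C$. The matrices $A_e$ and $B_e$ are dense and square, of side $\lceil x^{1/3}\rceil$. Then $p^{1/3}f(T_e)\le12pr^{8/3}\le12F$, and (a) follows from Lemma~\ref{lem.split}.

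Let $S\subseteq T_h$ and $\theta=f(S)/F$. Let $\theta_jr^2$ be the number of blocks that $S$ uses in column $j$ of $B$ and $C$, so that $\sum_j\theta_j\le\theta r$. The tasks of $S$ with index $j$ use distinct blocks of $A$, so there are at most $\theta r^3$ of them. Together with~\eqref{eq.mix}, this bounds their number by
\[
r^3\big(\min(\theta,\theta_j^2)+\theta_j/\sqrt r\big)\le r^3\theta_j\big(\sqrt\theta+1/\sqrt r\big).
\]
Summing over $j$ gives $|S|/H\le\theta^{3/2}+\theta/\sqrt r$. This is~\eqref{eq.spread}, and (b) follows as before.
\end{proof}

With these two lemmas, the proofs of Theorems~\ref{th.outer} and~\ref{th.budget} give the following result.

\begin{theorem}\label{th.matrix}
For sparse matrix products and arbitrary fixed request sequences on $p$ processors, the optimal ratio is $\Theta(p^{1/3})$ for deterministic schedulers, with or without a budget. For randomized schedulers, it is $\Theta((p\log p)^{1/6})$ without a budget and $\Theta(\log^{4/3}p)$ with one.
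\end{theorem}

\subsection{Two dense kernels on the same platform}

The lower bounds need two kinds of tasks, but they do not need an irregular pattern. The two dense kernels of~\cite{BM} are enough when they are scheduled together.

\begin{theorem}\label{th.dense}
Consider instances made of one dense matrix product and one dense outer product on disjoint data, where all tasks take the same work and all blocks have unit cost. The lower bounds of Theorem~\ref{th.matrix} hold for these instances.
\end{theorem}

\begin{proof}
Let $r=p^3$, $F=r^2$ and $H=r^3$. Let $T_h$ be the dense matrix product of side $r$, and $T_e$ the dense outer product of side $\lceil\sqrt x\rceil$. Then $f(T_h)=3F$. By Lemma~\ref{lem.split} for the outer product, $T_e$ can be distributed with any loads with volume $O(pr^{3/2})=O(F)$, which gives~(a). For $S\subseteq T_h$, (P1) gives $|S|/H\le(f(S)/F)^{3/2}$, and hence (b) with $\gamma=1/3$. The proofs of Lemmas~\ref{lem.det}, \ref{lem.relay}, \ref{lem.rand} and~\ref{lem.budlow} use only (a), (b), and properties (P1) and (P2) for subsets of $T_h$.
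\end{proof}

\section{Conclusion and perspectives}

The small communication overhead that Beaumont and Marchal observed for a single dense kernel cannot be guaranteed for sparse products under arbitrary speeds, nor for their two kernels run together. For both sparse kernels, we have determined the unavoidable loss up to a constant factor. It is polynomial in the number of processors, and it becomes polylogarithmic when randomization is combined with a valid budget.

Two questions remain. First, our randomized strategies compute largest sets of tasks under a cost constraint, which is a problem of densest-subgraph type. We do not know which ratios can be reached in polynomial time. Second, our lower bounds use processors that join and leave. It would be useful to know how the ratios grow with the factor by which the speed of a processor is allowed to vary.

\end{document}
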